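\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\ms}{\mathsf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Strong Equilibria with Default}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the forward-backward systems that the maximum principle attaches to games with default can be solved without monotonicity or a short horizon. The defaults have a bounded, nonzero intensity depending on time and on the number of past defaults. They carry independent, identically distributed marks, and the jumps they cause are not controlled. We consider systems driven by these defaults, with continuous coefficients satisfying growth bounds. We prove that every such system with an $n$-dimensional adjoint process is solvable if and only if $n=1$ or the law of the marks has no atoms. We also consider concave mean field games of diffusions with affine dynamics and a single common default. Such a game has a strong equilibrium whenever the equilibria of the default-free game form a totally disconnected set for each initial condition. A smooth example shows that this hypothesis cannot be dropped. We apply the results to differential games, finite state mean field games and log-utility consumption.
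\end{abstract}

\paragraph{Keywords:} Stochastic maximum principle, forward-backward equations with default, mean field games, common noise, strong equilibrium.

\section{Introduction}

In this paper we study games in which each player solves a control problem with default, and the defaults are common to all players. Bachir Cherif, Agram and Dahl \cite{BAD} characterise the optimal control of one agent by a state equation coupled with an adjoint backward stochastic differential equation (BSDE) with default. For one agent, a solution of this system can be read off from a maximiser. When agents interact, there is in general no functional to maximise, and the question is whether the system has a solution at all. We look for \emph{strong} equilibria, in which aggregate behaviour is a function of the observed defaults and no public lottery is added.

The difficulty is already present with one default. The game that follows the default may have several equilibria, with no continuous way of choosing between them. One must be chosen for each of a continuum of default times, and these choices determine behaviour before the default. Our results are the following.

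\begin{itemize}
\item Consider the forward-backward systems of Assumption \ref{ass:system}, whose coefficients are only continuous and subject to growth bounds. All systems with an $n$-dimensional adjoint are solvable if and only if $n=1$ or the law of the marks has no atoms (Theorem \ref{thm:equivalence}). The horizon and the dimension of the state are arbitrary, and the number of defaults need not be bounded.
\item Consider the concave mean field games of diffusions of Assumption \ref{ass:game}, with a single default. A strong equilibrium exists if the default-free game has a totally disconnected (for instance, finite) set of equilibria from each initial condition. Without this hypothesis, even a smooth game may have none (Theorem \ref{thm:game}).
\end{itemize}

Our model is narrower than that of \cite{BAD} in two respects throughout. The intensity does not depend on the Brownian motion, which is private to each player, and the size of the jump at a default is not controlled.

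BSDEs with default have been studied by Dumitrescu et al.\ \cite{DGQS} and by Kharroubi and Lim \cite{KL}. Pham \cite{Pham} decomposes control problems at the default times. We use the same decomposition. In contrast to these papers, our backward variable acts on the forward one and the problem after a default may have many solutions. Wu \cite{Wu} solves coupled systems with jumps under a monotonicity condition, which we do not impose.

Several papers have studied equilibria under common noise.\\
Carmona, Delarue and Lacker \cite{CDL} construct weak equilibria, which involve additional randomness, and obtain strong ones under monotonicity. Dianetti \cite{Dianetti} obtains strong equilibria of submodular games. We assume neither structure.\\
For finite state games, Belak, Hoffmann and Seifried \cite{BHS} treat shocks at deterministic dates. Neumann and Seifried \cite{NS} treat shocks at random times. They prove existence for a bounded number of shocks and a short horizon, and obtain approximate equilibria for unboundedly many shocks. For the finite state games of Section 4, we obtain exact equilibria on every horizon if there are two states or if the marks have no atoms.\\
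Bo et al.\ \cite{BWWY} propose a pathwise compactification for Poissonian common noise, and Sekine \cite{Sekine} studies equilibrium prices under a single default. Our example shows that no existence theorem can cover all the games of Assumption \ref{ass:game}.

Our main tool is a selection theorem for connected sets of fixed points. Essential sets of fixed points were studied by O'Neill \cite{ONeill}. When the fixed point sets are zero-dimensional, Bielawski and G\'orniewicz \cite{BG} use the index to solve implicit differential equations; see also the random selections of Mas-Colell and Nachbar \cite{MN}. The use of an atomless parameter in place of convexity goes back to Antosiewicz and Cellina \cite{AC}; see also Bressan and Colombo \cite{BC}. Our theorem makes no assumption on the fixed point sets, which is what allows us to iterate it over the defaults. We also borrow the self-generating sets of Abreu, Pearce and Stacchetti \cite{APS}, and convexification by atomless shocks as in He and Sun \cite{HS}. The oscillations in our example are inspired by a static game of Rath, Sun and Yamashige \cite{RSY}.

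The plan of the paper is the following.
\begin{itemize}
\item Section 2 describes the defaults, the games and the forward-backward systems.
\item Section 3 contains the selection theorem and the two main theorems.
\item Section 4 gives applications, ending with an equilibrium version of the log-utility problem of \cite{BAD}.
\end{itemize}

\section{Framework}

Fix $T>0$, $L\geq1$, a probability measure $\kappa$ on $\R$ and Borel functions $\lambda^k:[0,T]\to[0,L]$, $k\geq0$. A complete probability space carries default times $\tau_1<\tau_2<\cdots$ with marks $\zeta_1,\zeta_2,\dots$, which may represent losses. Let $N(dt,de)$ be their counting measure and $H_t$ the number of defaults up to time $t$. We assume that the compensated measure is
\[
M(dt,de)=N(dt,de)-\lambda_t\,dt\,\kappa(de),\qquad \lambda_t:=\lambda^{H_{t-}}(t).
\]
Write $\tau=\tau_1$, $\zeta=\zeta_1$ and $G_t=P(\tau>t)>0$. We assume $G_T<1$, so that a default can occur. We speak of a \emph{single default} if $\lambda^k=0$ for $k\geq1$. The default in \cite{BAD} is single and unmarked, that is, $\kappa$ is a Dirac mass. Constant $\lambda^k$, equal for all $k$, give Poisson noise.

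The space also carries a Brownian motion $W$ and a square integrable variable $X_0$, such that $X_0$, $W$ and $N$ are independent. We use three filtrations, with the usual augmentation:
\begin{itemize}
\item $\mathbb H=(\mc H_t)$ is generated by $N$, and is the common information;
\item $\mathbb F=(\mc F_t)$ is generated by $X_0$ and $W$, and is the private information;
\item $\mathbb G=(\mc G_t)$ is generated by both.
\end{itemize}

Let $\mc P$ be the space of probability measures on $\R^d$ with finite first moment, with the Wasserstein distance $\mc W_1$. An \emph{environment} is an $\mathbb H$-adapted c\`adl\`ag process $\mu$ with values in $\mc P$. A player chooses a $\mathbb G$-predictable control $u$ with values in a compact convex set $\mc V$ of a Euclidean space. Her state starts from $X_0$ and follows
\begin{equation}\label{eq:state}
dX_t=b(t,\mu_t,X_t,u_t)dt+\sigma(t,\mu_t,X_t,u_t)dW_t+\int\gamma(t,\mu_{t-},X_{t-},e)N(dt,de).
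\end{equation}
She maximises
\[
J(u;\mu)=E\Big[\int_0^Th(t,\mu_t,X_t,u_t)dt+g(\mu_T,X_T)\Big].
\]

\begin{assumption}\label{ass:game}
\begin{enumerate}
\item[$(a)$] The functions $b,\sigma,h,g$ are continuous. The function $\gamma$ is Borel, and continuous in $(\mu,x)$.
\item[$(b)$] All five functions are $L$-Lipschitz in $(x,u)$ and bounded by $L(1+|x|)$.
\item[$(c)$] The functions $b,\sigma,\gamma$ are affine in $(x,u)$. The functions $g$ and $h+|u|^2/L$ are concave in $(x,u)$.
\end{enumerate}
\end{assumption}

Condition $(c)$ makes the Hamiltonian concave, as in the sufficient maximum principle of \cite{BAD}. The dependence on $\mu$ is only continuous.

\begin{definition}
An environment $\mu$ is a \emph{strong equilibrium} if the state $\hat X$ of a maximiser of $J(\cdot\,;\mu)$ satisfies $\mu_t=\mathrm{Law}(\hat X_t\mid\mc H_t)$ a.s.\ for each $t$.
\end{definition}

In many games, including those of Section 4, the optimality conditions form a closed system for an aggregate state $\xi\in\R^m$ and an adjoint process $p\in\R^n$:
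\begin{equation}\label{eq:system}
\begin{aligned}
d\xi_t&=\ms b(t,\xi_t,p_t)dt+\int\ms j(t,\xi_{t-},e)N(dt,de),\\
dp_t&=-\Big[\ms f(t,\xi_t,p_t)+\lambda_t\int\ms r(t,\xi_t,e)w_t(e)\kappa(de)\Big]dt+q_tdW_t+\int w_t(e)M(dt,de),\\
p_T&=\ms g(\xi_T).
\end{aligned}
\end{equation}
Here $\xi_0\in\R^m$ is given and $\ms r$ is an $n\times n$ matrix. A \emph{solution} consists of $\mathbb G$-adapted c\`adl\`ag processes $\xi,p$ and predictable $q,w$ with
\[
E\Big[\sup_t|p_t|^2+\int_0^T\Big(|q_t|^2+\lambda_t\int|w_t(e)|^2\kappa(de)\Big)dt\Big]<\infty.
\]

\begin{assumption}\label{ass:system}
The coefficients of \eqref{eq:system} are Borel, and continuous in $(\xi,p)$. Moreover,
\[
|\ms b|\leq L(1+|\xi|+|p|),\qquad|\ms f|\leq L(1+|p|),\qquad|\ms r|\leq L,\qquad|\ms g|\leq L.
\]
The functions $\ms b$ and $\ms f$ may also depend on $H_{t-}$, which we omit from the notation.
\end{assumption}

We will use the fixed point theorems of Schauder and of Kakutani--Fan--Glicksberg, and the following classical results.

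\begin{theorem}\label{thm:tools}
\begin{enumerate}
\item[$(a)$] \emph{(Fixed point index, \cite[\S12]{GD}.)} Let $Y$ be a compact convex subset of a Banach space. For continuous $F:Y\to Y$ and relatively open $O\subset Y$ with no fixed point on its relative boundary, there is an integer $\ind(F,O)$ with the following properties. We have $\ind(F,Y)=1$. The index is invariant under homotopies without fixed points on $\partial O$. If disjoint open sets $O_1,\dots,O_l\subset O$ contain all fixed points in $O$, then $\ind(F,O)=\sum_i\ind(F,O_i)$.
\item[$(b)$] \emph{(Aumann \cite{Aumann}.)} Suppose that $\kappa$ has no atoms. Let $e\mapsto Z(e)$ be a bounded measurable map into the nonempty compact subsets of a Euclidean space. Then the selections of $Z$ and the selections of its convex hull have the same set of $\kappa$-integrals.
\item[$(c)$] \emph{(Jankov--von Neumann, \cite[Theorem 18.1]{Kechris}.)} A Borel subset of a product of two Polish spaces contains the graph of a universally measurable function defined on its projection.
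\end{enumerate}
\end{theorem}

\section{Existence Principles}

\subsection{Selection Principle}

Fixed points cannot in general be chosen continuously in a parameter. We show that an atomless variable, which will be the default time, removes this obstruction up to connected sets. We need a lemma first.

\begin{lemma}\label{lem:threshold}
Let $(S,\nu)$ be an atomless finite measure space and let $\mc K\subset L^1(\nu)$ be $\sigma$-compact. There is a measurable $\theta:S\to[1,2]$ such that $\nu(\theta=f)=0$ for every $f\in\mc K$.
\end{lemma}

\dproof
Normalise $\nu(S)=1$. By Baire's theorem in $L^1(\nu;[1,2])$, it suffices to show that
\[
\mc B=\{\theta:\ \nu(\theta=f)\geq\delta\text{ for some }f\in\mc K\}
\]
is closed with empty interior when $\mc K$ is compact and $\delta>0$. Closedness follows by passing to a.e.\ convergent subsequences $\theta_i,f_i$ and taking the upper limit of the sets $\{\theta_i=f_i\}$.

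Let $\eta>0$, let $\theta_0$ take values in $[1,2-\eta]$, and fix an integer $l>2/\delta$. Cover $\mc K-\theta_0$ by finitely many balls of radius $\eta\delta/(4l)$, whose centres are constant on the cells of one finite partition. Split each cell into $l$ parts of equal measure, and put $\theta=\theta_0+\eta i/l$ on the $i$th part. Let $f\in\mc K$, and let $f'$ be the centre of a ball containing $f-\theta_0$. Then
\[
\nu(\theta=f)\leq\nu\Big(|f-\theta_0-f'|\geq\frac{\eta}{2l}\Big)+\nu\Big(|\theta-\theta_0-f'|<\frac{\eta}{2l}\Big)\leq\frac\delta2+\frac1l<\delta.
\]
Thus $\theta\notin\mc B$ and $|\theta-\theta_0|\leq\eta$. Since $\eta$ is arbitrary, the complement of $\mc B$ is dense.
\fproof

\begin{theorem}\label{thm:selection}
Let $(S,\nu)$ be an atomless finite measure space, $K$ a $\sigma$-compact metric space and $Y$ a compact convex subset of a Banach space. Let $\Phi:S\times K\times Y\to Y$ be measurable in $s\in S$ and continuous in $(z,y)\in K\times Y$. Then there are nonempty compact connected sets
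\[
\mc C(s,z)\subset\{y\in Y:\ \Phi(s,z,y)=y\},
\]
measurable in $s$, with the following property. For every $z\in K$, the map $\mc C(s,\cdot)$ is upper semicontinuous at $z$ for $\nu$-a.e.\ $s$.
\end{theorem}

The exceptional null set depends on $z$. For a given $s$, the selection may jump from one branch of fixed points to another. We arrange that no value of $z$ is a jump point for a set of $s$ of positive measure.

\medskip
\dproof
Call a relatively open ball of $Y$ \emph{basic} if its radius is rational and its centre lies in a fixed countable dense set. Let $\mc O$ be the countable family of connected finite unions of basic balls. It contains $Y$. For $k\geq1$ and $O\in\mc O$, let $\mc U_{k,O}$ be the set of $F\in C(Y,Y)$ such that
\begin{equation}\label{eq:good}
F\text{ has no fixed point on }\partial O,\qquad\ind(F,O)\neq0,\qquad\max_{y\in\overline O}\|F(y)-y\|<1/k.
\end{equation}
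This set is open for the uniform distance, by invariance of the index under linear homotopies.

Suppose that $F$ and $O'\in\mc O$ satisfy the first two conditions in \eqref{eq:good}. We claim that for each $k$ there is $O\subset O'$ with $F\in\mc U_{k,O}$. The fixed points in $O'$ form a compact set. Cover it by finitely many basic balls contained in $\{y\in O':\|F(y)-y\|<1/(2k)\}$. Balls are convex, so the components of their union belong to $\mc O$. These components have no fixed points on their boundaries, and by additivity one of them has nonzero index. This proves the claim.

Define
\[
d_{k,O}(s,z)=1\wedge\dist\big(\Phi(s,z,\cdot),\,C(Y,Y)\setminus\mc U_{k,O}\big).
\]
This function is measurable in $s$ and continuous in $z$. It is positive exactly when $\Phi(s,z,\cdot)\in\mc U_{k,O}$. By dominated convergence, the functions $l\,d_{k,O}(\cdot,z)$, where $l\in\mathbb N$ and $k,O,z$ vary, form a $\sigma$-compact subset of $L^1(\nu)$. Let $\theta$ be given by Lemma \ref{lem:threshold}.

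Enumerate the pairs $(O,l)\in\mc O\times\mathbb N$ and put $O_0(s,z)=Y$. Let $O_k(s,z)$ be the set $O$ of the first pair for which
\[
O\subset O_{k-1}(s,z)\quad\text{and}\quad l\,d_{k,O}(s,z)>\theta(s).
\]
Such a pair exists by the claim, and it is measurable in $s$. Set
\[
\mc C(s,z)=\bigcap_k\overline{O_k(s,z)}.
\]
This is a decreasing intersection of nonempty compact connected sets. It is therefore nonempty, compact and connected. It is their Hausdorff limit, so it is measurable in $s$. By \eqref{eq:good}, it consists of fixed points.

Fix $z$. For a.e.\ $s$, none of the countably many numbers $l\,d_{k,O}(s,z)$ equals $\theta(s)$. For such $s$, the set $O_k(s,z)$ is determined by finitely many strict inequalities between continuous functions of $z$. Hence, for $z'$ close to $z$, we have $O_k(s,z')=O_k(s,z)$ and $\mc C(s,z')\subset\overline{O_k(s,z)}$. As $k$ is arbitrary, $\mc C(s,\cdot)$ is upper semicontinuous at $z$.
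\fproof

\subsection{Equivalence Principle for Solvability}

Without defaults, \eqref{eq:system} is a two-point boundary value problem, and Schauder's theorem solves it in every dimension. With defaults the answer is as follows.

\begin{theorem}\label{thm:equivalence}
Fix $n\geq1$. The following statements are equivalent.
\begin{enumerate}
\item[$(i)$] For every $m$, every $\xi_0\in\R^m$ and all coefficients satisfying Assumption \ref{ass:system} for some $L$, the system \eqref{eq:system} has a solution.
\item[$(ii)$] Either $n=1$, or $\kappa$ has no atoms.
\end{enumerate}
Under $(ii)$ there is an $\mathbb H$-adapted solution with $q=0$ and with $p,w$ bounded. If $(ii)$ fails, there is an unsolvable system with $m=6$ and $\ms f=0$, $\ms r=0$, whose coefficients are $C^\infty$ in $(\xi,p)$ with bounded derivatives.
\end{theorem}

For existence, we construct closed sets $Z_k$ of values that $(t,\xi_t,p_t)$ may take at the $k$th default. When $n=1$, these sets separate large values of $p$ from small ones. Theorem \ref{thm:selection} carries this property from one default to the previous one, because connected subsets of $\R$ are convex.

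\medskip
\noindent Proof of $(ii)\Rightarrow(i)$.\quad
We distinguish the \emph{scalar case} $n=1$ and the \emph{atomless case}, in which $n\geq2$ and $\kappa$ has no atoms. Let $S=[0,T]\times\R$ and $\nu=ds\,\kappa(de)$. This measure is atomless in both cases.

\emph{Step 1: the equations between two defaults.} Put $L_1=L+2L(1+L)$, define $R$ by
\[
R(t)=L+\int_t^TL_1(1+R(s))ds,
\]
and put $L_2=L_1(1+R(0))$. Let $\mc B$ be the set of $y\in L^2(\nu;\R^n)$ with $|y(s,e)|\leq R(s)$, with the weak topology. For $r>0$, let $\mc Q_r$ be the set of paths $(\xi,p)$ on $[0,T]$ such that
\[
1+|\xi_s|\leq(1+r)e^{L_2s},\qquad|p_s|\leq R(s),
\]
and such that $\xi$ and $p$ are Lipschitz with constant $L_2(1+r)e^{L_2T}$. We give $\mc Q_r$ the uniform topology. Both sets are compact, convex and metrisable.

A \emph{$k$-arc from $(t,x)$} is a triple $(\xi,p,y)$ with $y\in\mc B$, $|p_s|\leq R(s)$ and
\begin{equation}\label{eq:arc}
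\begin{aligned}
\xi_s&=x+\int_t^{s\vee t}\ms b(v,\xi_v,p_v)dv,\\
p_s&=\ms g(\xi_T)+\int_{s\vee t}^T\Big[\ms f(v,\xi_v,p_v)+\lambda^k(v)\int\big(I+\ms r(v,\xi_v,e)\big)\big(y(v,e)-p_v\big)\kappa(de)\Big]dv
\end{aligned}
\end{equation}
for $s\in[0,T]$, where $\ms b,\ms f$ are evaluated at $H=k$. Its \emph{starting point} is $(t,x,p_t)$. The vector $y(s,e)$ is the value to which $p$ will jump if the next default has time $s$ and mark $e$.

For $|x|\leq r$, the right-hand sides of \eqref{eq:arc} define a map $\Psi_k(t,x,\cdot):\mc Q_r\times\mc B\to\mc Q_r$, by the choice of $R$ and $L_2$. This map is jointly continuous in all its arguments, because $y$ enters affinely and the paths are uniformly Lipschitz. By Gronwall's inequality, every arc from $(t,x)$ lies in $\mc Q_r\times\mc B$.

\emph{Step 2: the values allowed after a default.} Put $D=[0,T]\times\R^m\times\R^n$. Let $\mc L$ be the set of $1$-Lipschitz functions $\phi:D\to\R$ such that
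\begin{itemize}
\item $|\phi(t,x,y)|\geq(|y|-R(t))/(1+L_2)$;
\item $\phi(t,x,\cdot)$ has a zero for each $(t,x)$;
\item in the scalar case, $y\,\phi(t,x,y)\geq0$ whenever $|y|>R(t)$.
\end{itemize}
It contains the function $y$ in the scalar case and $|y|$ in the atomless case. By the Arzel\`a--Ascoli theorem, it is compact for locally uniform convergence.

For $\phi\in\mc L$ and a Lipschitz path $\xi$, consider the equation
\begin{equation}\label{eq:zero}
\phi\big(s,\xi_s+\ms j(s,\xi_s,e),y\big)=0.
\end{equation}
In the atomless case, let $\mc C(s,e,\phi,\xi)$ be the convex hull of its solutions $y$. In the scalar case, we apply Theorem \ref{thm:selection}. We take for $K$ the $\sigma$-compact space of pairs $(\phi,\xi)$, we take $Y=[-R(0)-1,R(0)+1]$, and we let $\Phi$ be the projection onto $Y$ of
\[
y-\phi\big(s,\xi_s+\ms j(s,\xi_s,e),y\big).
\]
By the sign condition, the fixed points of $\Phi$ are exactly the solutions of \eqref{eq:zero}. We obtain a compact \emph{interval} $\mc C(s,e,\phi,\xi)$ consisting of solutions.

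In both cases $\mc C$ is measurable in $(s,e)$, and its values are nonempty compact convex subsets of $\{|y|\leq R(s)\}$. At each $(\phi,\xi)$ it is upper semicontinuous for a.e.\ $(s,e)$. Let $\Sigma(\phi,\xi)\subset\mc B$ be the nonempty convex set of its measurable selections.

The map $\Sigma$ has a closed graph. Indeed, let $(\phi_i,\xi_i)\to(\phi,\xi)$, and let $y_i\in\Sigma(\phi_i,\xi_i)$ converge weakly to $y$. By dominated convergence,
\[
\int\dist\big(y_i(s,e),\mc C(s,e,\phi,\xi)\big)d\nu\to0.
\]
This integral is a convex, norm continuous function of $y_i$, hence weakly lower semicontinuous. So $y\in\Sigma(\phi,\xi)$.

\emph{Step 3: one default backwards.} Let $\Gamma_k(\phi)\subset D$ be the set of starting points of the $k$-arcs with $y\in\Sigma(\phi,\xi)$. By Steps 1 and 2 and the compactness of $\mc Q_r\times\mc B$,
\begin{equation}\label{eq:closed}
\{(\phi,a):\ a\in\Gamma_k(\phi)\}\text{ is closed in }\mc L\times D.
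\end{equation}
Kakutani's theorem, applied to
\[
(\xi,p,y)\mapsto\{\Psi_k(t,x,\xi,p,y)\}\times\Sigma(\phi,\xi),
\]
shows that $\Gamma_k(\phi)$ contains a point above each $(t,x)$. The function $|y|-R(t)$ is $(1+L_2)$-Lipschitz and nonpositive on $\Gamma_k(\phi)$. In the atomless case, it follows that
\[
\mc T_k\phi:=\dist(\cdot,\Gamma_k(\phi))\in\mc L.
\]

In the scalar case we must also choose a sign. Let $(t(a),x(a),z(a))$, $a\in[0,1]$, be a continuous path in $D$ from $\{y<-R(t)\}$ to $\{y>R(t)\}$. Take $r>\max|x(a)|$, and let $\Pi$ be the projection onto $[0,1]$. Apply Kakutani's theorem on $[0,1]\times\mc Q_r\times\mc B$ to
\[
(a,\xi,p,y)\mapsto\big\{\Pi\big(a+p_{t(a)}-z(a)\big)\big\}\times\big\{\Psi_k(t(a),x(a),\xi,p,y)\big\}\times\Sigma(\phi,\xi).
\]
Since $|p_s|\leq R(s)$, a fixed point cannot have $a=0$ or $a=1$. Therefore $p_{t(a)}=z(a)$, and the path meets $\Gamma_k(\phi)$.

Thus $\{y>R(t)\}$ and $\{y<-R(t)\}$ lie in different components of $D\setminus\Gamma_k(\phi)$. Define $\mc T_k\phi$ as $\dist(\cdot,\Gamma_k(\phi))$ on the component containing the first set, and as minus this distance elsewhere. A segment joining points of opposite sign meets $\Gamma_k(\phi)$, so this function is $1$-Lipschitz. Hence $\mc T_k\phi\in\mc L$ in the scalar case too.

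\emph{Step 4: all the defaults.} Fix $\phi_*\in\mc L$. For each $l$, put $\phi^l_k=\phi_*$ for $k\geq l$, and $\phi^l_k=\mc T_k\phi^l_{k+1}$ for $k<l$. Along a subsequence, $\phi^l_k\to\phi_k\in\mc L$ for every $k$. Let $Z_k=\{\phi_k=0\}$. If $a\in Z_k$, then
\[
\dist\big(a,\Gamma_k(\phi^l_{k+1})\big)=|\phi^l_k(a)|\to0,
\]
so $a\in\Gamma_k(\phi_{k+1})$ by \eqref{eq:closed}. We claim that every point of $Z_k$ is the starting point of a $k$-arc such that
\begin{equation}\label{eq:generate}
\big(s,\ \xi_s+\ms j(s,\xi_s,e),\ y(s,e)\big)\in Z_{k+1}\qquad\text{for $\nu$-a.e.\ }(s,e).
\end{equation}

In the scalar case this holds because $\mc C$ consists of solutions of \eqref{eq:zero}. In the atomless case $y(s,e)$ lies in the convex hull of the solutions. For a.e.\ fixed $s$, apply Theorem \ref{thm:tools}$(b)$ to the set of pairs $(y',(I+\ms r(s,\xi_s,e))y')$, where $y'$ solves \eqref{eq:zero} with $\phi=\phi_{k+1}$. We obtain a selection $y'(s,\cdot)$ of solutions with
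\[
\int(I+\ms r(s,\xi_s,e))\,y'(s,e)\,\kappa(de)=\int(I+\ms r(s,\xi_s,e))\,y(s,e)\,\kappa(de).
\]
By Theorem \ref{thm:tools}$(c)$ in $[0,T]\times L^2(\kappa;\R^n)$, it can be chosen measurably in $s$. Replacing $y$ by $y'$ leaves \eqref{eq:arc} unchanged. This proves the claim.

\emph{Step 5: the solution.} Conditions \eqref{eq:arc} and \eqref{eq:generate} are Borel conditions on the starting point and on $(\xi,p,y)\in C([0,T];\R^{m+n})\times L^2(\nu;\R^n)$. By Theorem \ref{thm:tools}$(c)$, we may choose the $k$-arc as a universally measurable function of its starting point in $Z_k$. We use jointly measurable versions of $y$.

Pick $p_0$ with $(0,\xi_0,p_0)\in Z_0$, and put $\tau_0=0$. Suppose that $(\tau_k,\xi_{\tau_k},p_{\tau_k})\in Z_k$ a.s.\ on $\{\tau_k\leq T\}$. Follow the chosen $k$-arc until $\tau_{k+1}\wedge T$. If $\tau_{k+1}\leq T$, let $\xi$ jump by $\ms j$ at that time, and let $p$ jump to $y(\tau_{k+1},\zeta_{k+1})$. Given $\mc H_{\tau_k}$, the law of $(\tau_{k+1},\zeta_{k+1})$ on $S$ is absolutely continuous with respect to $\nu$. So the new point belongs to $Z_{k+1}$ a.s., by \eqref{eq:generate}.

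Since $H_T<\infty$ a.s., this defines $\mathbb H$-adapted processes on $[0,T]$, with $|p|\leq R(0)$. Put $q=0$, and $w_t(e)=y(t,e)-p_{t-}$ on $(\tau_k,\tau_{k+1}]$. Then $w$ is bounded and predictable, $p_T=\ms g(\xi_T)$, and
\[
dp_t=-\Big[\ms f+\lambda_t\int(I+\ms r)w_t\,d\kappa\Big]dt+\int w_t(e)N(dt,de).
\]
This is the backward equation in \eqref{eq:system}. The forward equation holds by construction.
\fproof

For the converse, we make the adjoint jump onto a parabola that misses the origin. If the state has moved before the default, the landing point oscillates so fast in the default time that its average is too small to cause that movement. If the state has not moved, the landing point must be the origin.

\medskip
\noindent Proof of $(i)\Rightarrow(ii)$.\quad
Suppose that $n\geq2$ and $\kappa(\{e_0\})>0$. We may take $n=2$, since zero components can be added.

\emph{Step 1: an oscillating function.} Choose smooth $\eta,\tilde\eta:[0,T]\to[0,1]$, vanishing near $T$, with $\tilde\eta\eta=\eta$ and $\int_0^T\eta\lambda^0dt>0$. Put
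\[
\pi(t)=e^{-\int_t^T\lambda^1(s)ds},\qquad\ell(t)=\int_t^T\pi(s)ds,\qquad\varpi(t)=\kappa(\{e_0\})\lambda^0(t)G_t\pi(t).
\]
Take smooth functions $\chi_j(x)=\chi(2^j|x|)$, $j\in\mathbb Z$, on $\R^2$. We require that $\chi_j$ be supported in $\{2^{-j-1}<|x|<2^{-j+1}\}$ and that $\sum_j\chi_j^2=1$ away from the origin. For frequencies $N_j$ to be chosen, let
\[
\beta(t,x)=\sqrt2\sum_j\chi_j(x)\sin(N_jt).
\]
At most two terms are nonzero at each point, so $|\beta|\leq2$. For $x\neq0$,
\[
\beta^2-1=\sum_j\Big\{-\chi_j^2\cos(2N_jt)+2\chi_j\chi_{j+1}\big[\cos((N_{j+1}-N_j)t)-\cos((N_{j+1}+N_j)t)\big]\Big\}.
\]
We claim that the frequencies can be chosen so that every $13$-Lipschitz path $x:[0,T]\to\R^2$ with $x_0=0$ satisfies
\begin{equation}\label{eq:osc}
\Big|\int_0^T\varpi(t)\Big[\eta(t)\beta(t,x_t)x^1_t+\eta(t)^2\big(\beta(t,x_t)^2-1\big)x^2_t\Big]dt\Big|\leq\frac{G_T}{2T}\max_t|x_t|^2.
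\end{equation}
Here $x^1,x^2$ denote the coordinates of $x$.

These paths are uniformly bounded, so only the indices $j\geq j_0$ contribute, for some $j_0$. Put $N_j=1$ for $j<j_0$. Each $j\geq j_0$ contributes four Fourier integrals, with frequencies $N_j$, $2N_j$ and $N_{j+1}\pm N_j$. Their amplitudes do not depend on the frequencies. As the path varies, they range over compact subsets of $L^1[0,T]$, on which the Riemann--Lebesgue lemma holds uniformly. We can therefore choose $N_j$ and $N_{j+1}-N_j$ inductively so large that the contribution of $j$ is at most $4^{-j}G_T/(12T)$ for all paths. If $r=\max|x_t|$, only the indices with $2^{-j}<2r$ contribute. Over these indices $\sum4^{-j}\leq6r^2$, which proves \eqref{eq:osc}.

\emph{Step 2: the coefficients.} Let $\varepsilon(x)=\sum_j\varepsilon_j\chi_j(x)^2$, where $\varepsilon_j\in(0,1]$ and $\varepsilon_j=1$ for $j<j_0$. We let $\varepsilon_j\to0$ so fast that $\varepsilon$ and $\varepsilon\beta$ are $C^\infty$ across $x=0$. Then $0<\varepsilon(x)\leq1$ for $x\neq0$, and $\varepsilon(x)=1$ for large $|x|$. Define
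\[
A(t,x)=\frac{\tilde\eta(t)(1-\varepsilon(x))}{\ell(t)},\qquad B(t,x)=\varepsilon(x)\eta(t)\beta(t,x)-A(t,x)x^1,
\]
with $A=0$ near $t=T$. Let $\psi:\R\to[-3,3]$ be smooth and $1$-Lipschitz, and equal to the identity on $[-2,2]$. Write $\xi=(x,\xi^3,\dots,\xi^6)$ with $x\in\R^2$. We take $\xi_0=0$, $\ms f=0$, $\ms r=0$ and
\begin{equation}\label{eq:example}
\begin{aligned}
\ms b&=(p,0,0,0,0),\\
\ms j&=\big(0,0,\ \mathbf 1_{\{e=e_0\}}A(t,x),\ \mathbf 1_{\{e=e_0\}}B(t,x),\ \mathbf 1_{\{e=e_0\}}\eta(t)^2,\ 1\big),\\
\ms g&=\vartheta(\xi)\,\big(a,\ a^2-\psi(\xi^5)\big),\qquad\text{where }a=\psi(\xi^3x^1+\xi^4).
\end{aligned}
\end{equation}
Here $\vartheta\in C_c^\infty(\R^6;[0,1])$ vanishes if $|\xi^6-1|\geq1/2$. It equals $1$ if $\xi^6=1$ and $|\xi|\leq13T+\sup|\ms j|$. These coefficients have the stated regularity, and $|\ms g|\leq13$.

Suppose that there is a solution. Then $p_t=E[\ms g(\xi_T)\mid\mc G_t]$, so $x$ is $13$-Lipschitz. Since $\xi^6=H$, we have $\vartheta(\xi_T)=\mathbf 1_{\{H_T=1\}}$.

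\emph{Step 3: after the first default.} On $\{\tau\leq T,\ \zeta\neq e_0\}$ we have $\ms g(\xi_T)=0$, and hence $p_\tau=0$.

We now work on $\{\tau<T,\ \zeta=e_0\}$. Let $\mc F^*_t=\mc F_t\vee\sigma(\tau,\zeta)$. On $\{H_T=1\}$, the terminal value of $a$ coincides with an $\mc F^*_T$-measurable variable, which we still denote by $a$. Put $a_t=E[a\mid\mc F^*_t]$. The later defaults are independent of $\mathbb F$, so
\[
p_t=\pi(t)\,E\big[(a,\ a^2-\eta(\tau)^2)\mid\mc F^*_t\big]\qquad\text{on }\{H_t=1\}.
\]
It follows that $x^1_T-x^1_\tau=\int_\tau^T\pi(t)a_tdt$ on $\{H_T=1\}$. This event has positive conditional probability given $\mc F^*_T$. Therefore \eqref{eq:example} gives, a.s.,
\begin{equation}\label{eq:a}
a=\psi\Big(k\int_\tau^Ta_t\frac{\pi(t)}{\ell(\tau)}dt+\varepsilon(x_\tau)\eta(\tau)\beta(\tau,x_\tau)\Big),\qquad k:=\tilde\eta(\tau)(1-\varepsilon(x_\tau))\in[0,1].
\end{equation}

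Let $v(t)$, $t\geq\tau$, be the conditional variance of $a_t$ given $\mc F^*_\tau$. Brownian martingales are continuous, so $v$ is continuous and nondecreasing, with $v(\tau)=0$. Since $\psi$ is $1$-Lipschitz, \eqref{eq:a} and Jensen's inequality give
\[
v(T)\leq\int_\tau^Tv(t)\frac{\pi(t)}{\ell(\tau)}dt.
\]
The weight is a positive probability density on $[\tau,T]$, so this forces $v(T)=0$. Thus $a_t=a$, and
\begin{equation}\label{eq:parabola}
p_\tau=\pi(\tau)\big(a,\ a^2-\eta(\tau)^2\big).
\end{equation}
In particular, $p_\tau\neq0$ whenever $\eta(\tau)>0$. If $x_\tau\neq0$, then $k<1$ and the right-hand side of \eqref{eq:a} is a contraction in $a$. Since $\tilde\eta\eta=\eta$, its fixed point is
\begin{equation}\label{eq:abeta}
a=\eta(\tau)\beta(\tau,x_\tau).
\end{equation}

\emph{Step 4: before the first default.} On $[0,\tau\wedge T]$, the process $p_{t-}$ coincides with an $\mathbb F$-predictable process $\tilde p$ bounded by $13$. The path $\tilde x_t=\int_0^t\tilde p_sds$ is independent of $N$, and it equals $x$ up to $\tau\wedge T$. Since $p$ is a bounded martingale, the product rule gives
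\[
E[p_{\tau\wedge T}\cdot x_{\tau\wedge T}]=E\int_0^{\tau\wedge T}|p_t|^2dt=E\int_0^TG_t|\tilde p_t|^2dt\geq\frac{G_T}{T}E\max_t|\tilde x_t|^2.
\]
On $\{\tau>T\}$ we have $p_T=0$. By \eqref{eq:parabola} and \eqref{eq:abeta}, the left-hand side is therefore the expectation of the integral in \eqref{eq:osc} along $\tilde x$. Comparing the two bounds, we find $\tilde x\equiv0$. Hence $p_t=0$ for $t<\tau$.

It follows that $p_\tau=w_\tau(\zeta)$ on $\{\tau\leq T\}$, and we may take $w$ bounded. Recall that $p_\tau=0$ unless $\zeta=e_0$. Integrating the predictable process $w(e_0)$ against the martingale $p$, we obtain
\[
0=E\int_0^{\tau\wedge T}w_t(e_0)\cdot dp_t=E\big[|p_\tau|^2\mathbf 1_{\{\tau\leq T\}}\big].
\]
This contradicts \eqref{eq:parabola}, because $\{\tau<T,\ \zeta=e_0,\ \eta(\tau)>0\}$ has positive probability.
\fproof

\subsection{Sufficient Condition for Mean Field Games}

We return to the game \eqref{eq:state}. Here the future acts on the present through a whole value function, so neither alternative of Theorem \ref{thm:equivalence} applies.

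For $s\in[0,T]$ and a law $\varrho$ with finite second moment, consider the game without defaults, started at time $s$ from $\varrho$. Let $\mc E(s,\varrho)\subset C([0,T];\mc P)$ be the set of its deterministic equilibrium flows, extended by $\varrho$ before time $s$.

\begin{theorem}\label{thm:game}
\begin{enumerate}
\item[$(i)$] Let Assumption \ref{ass:game} hold, with a single default and any $\kappa$. If every set $\mc E(s,\varrho)$ is totally disconnected, in particular if it is finite or countable, then there is a strong equilibrium.
\item[$(ii)$] If $\kappa$ has an atom, there is a game satisfying Assumption \ref{ass:game}, with $d=6$ and $\sigma$ the identity, that has no strong equilibrium. Its coefficients depend on $\mu$ only through the mean. For a single unmarked default, they are $C^\infty$ functions of $t$, $x$, $u$ and this mean.
\end{enumerate}
\end{theorem}

Part $(i)$ allows the number of equilibria to vary with $(s,\varrho)$, and it does not require a continuous branch of equilibria.

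\medskip
\dproof
We use the following consequence of strong concavity. Suppose that the functionals $J_i$ converge to $J$ uniformly over the controls, and that $J$ is strongly concave in $L^2$. Then their maximisers converge in $L^2$, since for some $c>0$,
\begin{equation}\label{eq:stability}
c\|\hat u_i-\hat u\|_{L^2}^2\leq J(\hat u)-J(\hat u_i)\leq2\sup_u|J_i(u)-J(u)|.
\end{equation}

\emph{Step 1: the default-free problem.} Fix $y\in C([0,T];\mc P)$ and $(s,x)$. Consider the problem without defaults on $[s,T]$, in the environment $y$, with $X_t=x$ for $t\leq s$. The state is affine in $(x,u)$, so the payoff is concave in $(x,u)$ and strongly concave in $u$. There is thus a unique optimal control on $[s,T]$. By Jensen's inequality, it depends only on the increments of $W$ after $s$. The value $V(s,y,x)$ is concave in $x$. It is Lipschitz in $x$ and has linear growth, uniformly in $(s,y)$.

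By the standard estimates for SDEs, the state in $L^2$ and the payoff are continuous in $(s,y,x)$, uniformly in $u$. To compare different values of $s$, subtract $E\int_0^s|u_t|^2dt$ from the payoff, which does not affect the optimal state. Then \eqref{eq:stability} shows that the optimal state $X^{s,y,x}$ is continuous in $(s,y,x)$. Hence
\[
\Lambda(s,\varrho,y)_t:=\int\mathrm{Law}(X^{s,y,x}_t)\,\varrho(dx)
\]
is continuous in $(s,\varrho,y)$ when the second moment of $\varrho$ stays bounded. The fixed points of $\Lambda(s,\varrho,\cdot)$ form the set $\mc E(s,\varrho)$.

\emph{Step 2: the selection.} Let $\mc Y(r)$ be the set of flows $y$ with
\[
\int|x|^2y_t(dx)\leq r,\qquad\mc W_1(y_t,y_{t'})\leq r|t-t'|^{1/2}.
\]
It is compact and convex, and Kantorovich duality embeds it affinely in a Banach space. Choose $r_0$ so that $K=\mc Y(r_0)$ contains the flow of laws of every default-free controlled state started from $X_0$, in any deterministic environment.

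For $z\in K$, let $z^{s,e}$ be the image of $z_s$ under $x\mapsto x+\gamma(s,z_s,x,e)$. These laws have uniformly bounded second moments. So, for $r_1$ large enough,
\[
\Phi(s,e,z,y):=\Lambda(s,z^{s,e},y)
\]
takes its values in $Y=\mc Y(r_1)$. Apply Theorem \ref{thm:selection} with $\nu(ds,de)=G_s\lambda^0(s)ds\,\kappa(de)$. The resulting connected subsets of $\mc E(s,z^{s,e})$ are single points $y(s,e,z)$. They are measurable in $(s,e)$, and
\begin{equation}\label{eq:ae}
z_i\to z\quad\text{implies}\quad y(s,e,z_i)\to y(s,e,z)\quad\text{for $\nu$-a.e.\ }(s,e).
\end{equation}

\emph{Step 3: the problem before the default.} For $z\in K$ and an $\mathbb F$-predictable control $u$, let $X$ be the default-free state started from $X_0$ in the environment $z$. Define
\begin{align*}
J^0(u;z)=E\Big[&\int_0^TG_th(t,z_t,X_t,u_t)dt+G_Tg(z_T,X_T)\\
&+\int V\big(s,y(s,e,z),X_s+\gamma(s,z_s,X_s,e)\big)\nu(ds,de)\Big].
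\end{align*}
This functional is strongly concave in $u$, because $G_t\geq G_T>0$.

Let $z_i\to z$. For every $(s,e)$ at which \eqref{eq:ae} holds, the expectation of the last integrand converges uniformly in $u$. This follows from the continuity and linear growth of $V$ and the uniform bound on the second moments of $X$. By dominated convergence, $J^0(\cdot\,;z_i)\to J^0(\cdot\,;z)$ uniformly. By \eqref{eq:stability}, the flow of laws of the optimal state is a continuous function of $z$. Schauder's theorem gives a fixed point $\hat z\in K$.

\emph{Step 4: verification.} Put $\mu_t=\hat z_t$ for $t<\tau$, and $\mu_t=y(\tau,\zeta,\hat z)_t$ for $t\geq\tau$. Every $\mathbb G$-predictable control $u$ coincides on $[0,\tau]$ with an $\mathbb F$-predictable control $u^0$. Given $\mc G_\tau$, the payoff after the default is at most $V(\tau,y(\tau,\zeta,\hat z),X_\tau)$. Equality holds for the optimal control of Step 1, which is measurable in its parameters. Since $(\tau,\zeta)$ is independent of $\mathbb F$, we obtain
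\[
J(u;\mu)\leq J^0(u^0;\hat z),
\]
with equality for that continuation.

The maximiser of $J^0(\cdot\,;\hat z)$, followed by this continuation, is therefore optimal. On $\{t<\tau\}$, the conditional law of its state is $\hat z_t$. On $\{t\geq\tau\}$, it is
\[
\Lambda\big(\tau,\hat z^{\tau,\zeta},y(\tau,\zeta,\hat z)\big)_t=\mu_t.
\]
This proves $(i)$.

\emph{Step 5: proof of $(ii)$.} Take $\ms j$ and $\ms g$ from \eqref{eq:example}, and write $\bar\mu$ for the mean of $\mu$. Let $X_0=0$, $\mc V=\{u\in\R^2:|u|\leq13\}$ and
\[
b=(u,0,0,0,0),\quad\sigma=I,\quad\gamma=\ms j(t,\bar\mu,e),\quad h=-\tfrac12|u|^2,\quad g=\ms g(\bar\mu)\cdot(x^1,x^2).
\]
In an environment $\mu$, put $p_t=E[\ms g(\bar\mu_T)\mid\mc H_t]$. Up to a term that does not depend on $u$,
\[
J(u;\mu)=E\int_0^T\big(p_t\cdot u_t-\tfrac12|u_t|^2\big)dt.
\]
So the optimal control is $p_{t-}$. If $\mu$ were a strong equilibrium, then conditioning \eqref{eq:state} on $\mc H_t$ would give the forward equation of \eqref{eq:system} for $\xi=\bar\mu$. The representation theorem for martingales of marked point processes would give the backward equation. This is impossible, since the system \eqref{eq:example} has no solution. For a single unmarked default we have $\ell(t)=T-t$ and the indicators can be omitted, so all the coefficients are smooth.
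\fproof

\section{Applications: Games and Log-Utility with Default}

In this section we apply Theorem \ref{thm:equivalence} to three models. The horizon is arbitrary and the number of defaults need not be bounded.

\subsection{Differential Games}

Finitely many players choose $\mathbb H$-predictable controls $u^i$ with values in compact convex sets $\mc V_i$. The state is
\[
d\xi_t=\Big(A\xi_t+\sum_iB_iu^i_t\Big)dt+\int\big(D(e)\xi_{t-}+a(e)\big)M(dt,de),
\]
where $A,B_i$ are matrices and $D,a$ are bounded Borel functions. Player $i$ maximises
\[
E\Big[\int_0^T\big(h_i(\xi_t)-c_i(u^i_t)\big)dt+g_i(\xi_T)\Big].
\]
We assume that $h_i,g_i$ are concave and $C^1$ with bounded gradients, and that $c_i$ is continuous and strictly convex.

\begin{corollary}
If $\kappa$ has no atoms, this game has an open-loop Nash equilibrium.
\end{corollary}

\dproof
The maximiser $\hat u^i(p^i)$ of $p^i\cdot B_iu-c_i(u)$ over $\mc V_i$ is continuous in $p^i$. Insert it in the state equation. For the $i$th block of $p$, take
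\[
\ms f_i=\nabla h_i+A^\top p^i,\qquad\ms r_i=D(e)^\top,\qquad\ms g_i=\nabla g_i.
\]
Theorem \ref{thm:equivalence} gives an $\mathbb H$-adapted solution. Put $\hat u^i_t=\hat u^i(p^i_{t-})$. As in the sufficient maximum principle of \cite{BAD}, concavity and the product rule bound the gain from a deviation $u^i$ by
\[
E\int_0^T\big[p^i_t\cdot B_i(u^i_t-\hat u^i_t)-c_i(u^i_t)+c_i(\hat u^i_t)\big]dt,
\]
which is nonpositive.
\fproof

\subsection{Finite State Mean Field Games}

A player moves in $\{1,\dots,d\}$. In state $i$ she chooses her transition rates $u=(u_j)_{j\neq i}\in[0,L]^{d-1}$, and her jumps are generated by private Poisson measures. The defaults act through $Z_t=(H_t,\sum_{\tau_k\leq t}\zeta_k)$. She receives the running payoff $h_i(t,Z_t,\mu_t,u)$ and the terminal payoff $g_i(Z_T,\mu_T)$. We assume that these functions are bounded and continuous, and that $h_i$ is strictly concave in $u$. Strong equilibria are defined as before.

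\begin{corollary}
If $d=2$, or if $\kappa$ has no atoms, this game has a strong equilibrium from every initial distribution.
\end{corollary}

\dproof
Extend $h_i,g_i$ to $\mu\in\R^d$ by projecting onto the simplex. Let
\[
\ms f_i=\max_u\Big\{h_i+\sum_{j\neq i}u_j(p^j-p^i)\Big\},
\]
and let $\hat u^i$ be the maximiser, which is continuous in all the variables. Take $\xi=(Z,\mu)$, $\ms r=0$, $\ms g_i=g_i$ and
\[
d\mu^i_t=\sum_{j\neq i}\big(\mu^j_t\hat u^j_i-\mu^i_t\hat u^i_j\big)dt.
\]
If $\kappa$ has no atoms, Theorem \ref{thm:equivalence} applies with $n=d$. If $d=2$, the coefficients depend on $p$ only through $p^1-p^2$. We solve the system for this difference, with $n=1$, and recover $p^1,p^2$ as conditional expectations.

For any control, with state $X$, the process $p^{X_t}_t+\int_0^th_{X_s}ds$ is a supermartingale by It\^o's formula. It is a martingale for $\hat u$, which is therefore optimal. The optimal rates are $\mathbb H$-adapted. So the conditional law of the optimal state solves the same linear equation as $\mu$, and it equals $\mu$.
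\fproof

\subsection{Log-Utility Equilibrium}

In the example of \cite{BAD}, terminal wealth carries a given random weight $\theta$. We let this weight depend on the wealth of the population. There are $m$ classes of consumers. A consumer of class $i$ has a deterministic initial wealth $X^i_0>0$ and the cash flow
\[
dX^i_t=X^i_{t-}\Big[(\alpha_i-c_t)dt+\rho_idW_t+\int\varsigma_i(e)M(dt,de)\Big].
\]
Here $\alpha_i,\rho_i$ are constants, and $\varsigma_i>-1$ is Borel with $\log(1+\varsigma_i)$ bounded. She chooses a predictable consumption rate $c>0$ with $E\int_0^T(c_t+|\log c_t|)dt<\infty$. Given an $\mathbb H$-adapted process $\xi$ in $\R^m$, she maximises
\[
J_i(c)=E\Big[\int_0^T\delta_i\log(c_tX^i_t)dt+\theta_i(\xi_T)\log X^i_T\Big].
\]
We assume that $\delta_i>0$, and that $\theta_i$ is continuous with values in a compact subset of $(0,\infty)$. In equilibrium, $\xi^i_t=E[\log X^i_t\mid\mc H_t]$ for the optimal wealth of each class.

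\begin{corollary}
Suppose that all classes have the same function $\theta_i$, or that $\kappa$ has no atoms. Then there is a strong equilibrium, in which class $i$ consumes at the rate
\[
\hat c^i_t=\frac{\delta_i}{E[\theta_i(\xi_T)\mid\mc H_{t-}]+\delta_i(T-t)}.
\]
\end{corollary}

\dproof
Put $p^i_t=E[\theta_i(\xi_T)\mid\mc H_t]$. The control enters $\log X^i_t$ only through the term $-\int_0^tc_sds$. Hence, up to a term that does not depend on $c$,
\[
J_i(c)=E\int_0^T\Big[\delta_i\log c_t-c_t\big(p^i_t+\delta_i(T-t)\big)\Big]dt.
\]
This is maximised by $\hat c^i$. The equilibrium condition then reads
\[
d\xi^i_t=\Big[\alpha_i-\frac{\rho_i^2}2-\lambda_t\int\varsigma_i\,d\kappa-\frac{\delta_i}{p^i_t+\delta_i(T-t)}\Big]dt+\int\log(1+\varsigma_i(e))N(dt,de),
\]
with $\xi^i_0=\log X^i_0$. Replace $p^i$ by $\max(p^i,\inf\theta_i)$ in the denominator. We obtain a system \eqref{eq:system} satisfying Assumption \ref{ass:system}, with $\ms f=0$ and $\ms r=0$. Its adjoint is scalar when the functions $\theta_i$ coincide. In either case, Theorem \ref{thm:equivalence} gives an $\mathbb H$-adapted solution. Since $p^i$ is a martingale with terminal value $\theta_i(\xi_T)$, we have $p^i\geq\inf\theta_i$, and the replacement has no effect.
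\fproof

\end{document}
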